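\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\EAR}{\exists\forall\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\VAL}{\mathsf{VALUE}}
\newcommand{\LOC}{\mathsf{LOCAL}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[BPOPs with One Upper-Level Variable]
{Bilevel Polynomial Optimization with One Upper-Level Variable Is $\exists\forall\mathbb{R}$-Complete}
\author{Claude}
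\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C23, 90C60, 68Q17, 14P10}
\keywords{bilevel optimization, disjunctive decomposition, local optimality,
Fritz John system, theory of the reals}

\begin{abstract}
We determine the complexity of bilevel polynomial optimization when the number of
upper-level variables is fixed and the lower-level problem is nonconvex and of
arbitrary dimension. Deciding whether the optimal value is negative is complete for
$\exists\forall\mathbb{R}$, the second level of the real polynomial hierarchy, with a
single upper-level variable. This remains true if the lower level minimizes a quartic
over a box and that variable only scales a linear term. Verifying local optimality is
$\forall\exists\mathbb{R}$-complete with two upper-level variables, and belongs to
$\exists\forall\mathbb{R}\cap\forall\exists\mathbb{R}$ with one. For $n$ upper-level
and $p$ lower-level variables, degree $d\ge2$ and bit size $\tau$, a rational local
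optimizer of bit size $\tau$ is optimal within radius $2^{-\tau d^{O(np)}}$. The
exponent $np$ is sharp for quartic problems with $n\ge2$ and $p\ge4n+10$. Under the
exponential time hypothesis, the best possible running time for box-constrained
quartic problems is $2^{\Theta((n+p)^2)}$, up to polynomial factors.
\end{abstract}

\maketitle

\section{Introduction}

We consider the bilevel polynomial optimization problem (BPOP)
\begin{equation}\label{eq:bpop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h(x,y)\ge0,\quad y\in S(x),
\end{array}\right.
\end{equation}
in which $n,p\ge1$ and
\[
S(x)\coloneqq\argmin_{z\in Z(x)}f(x,z),\qquad
Z(x)\coloneqq\{z\in\re^p\mid g(x,z)\ge0\}.
\]
The objectives $F,f$ are polynomials, and $h,g$ are finite tuples of polynomials.
We write $\mc U$ for the set where $h\ge0$ and $g\ge0$, and $\mc F$ for the feasible
set of \eqref{eq:bpop}.

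Semidefinite methods for BPOPs replace \eqref{eq:bpop} by single-level polynomial
problems \cite{JLLP,NWY,NWYZ}. The starting point of this paper is the method of Nie,
Ye and Zhong \cite{NYZ} for constraints $g=Ay-b(x)$. They use partial Lagrange
multiplier expressions (PLMEs) to split the lower-level Karush--Kuhn--Tucker (KKT) set
into branches $\mc K_J$, each described by polynomials in $(x,y)$ alone. If $f$ is
convex in $y$, the union of the branches is $\mc F$. Otherwise, the branches are
tightened by cuts built from feasible extensions. To certify a local optimizer, they
minimize over branches inside a ball and repeatedly halve its radius. They point out
that this verification is NP-hard and that a lower bound for the radius is difficult
to obtain.

Their work raises three questions about nonconvex lower levels. How much harder is a
BPOP than a disjunction of single-level problems, and does it help if $n$ is small?
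What is the exact complexity of verifying local optimality? How small can the radius
be? We address all three.

\subsection{Complexity of bilevel optimization}

A decision problem is in $\ER$ if it reduces in polynomial time to deciding a sentence
$\exists u\,\Phi(u)$, where $u$ is a real vector and $\Phi$ is a Boolean combination
of polynomial inequalities with integer coefficients. Sentences
$\exists u\,\forall z\,\Phi(u,z)$ define the class $\EAR$. The complementary classes
are $\AR$ and $\AER$. All reductions are many-one reductions in the Turing model. One
has $\mathrm{NP}\subseteq\ER$ and $\Sigma_2^p\subseteq\EAR\subseteq\mathrm{PSPACE}$;
see \cite{BC,SS}. We study two problems with rational input.
\begin{itemize}
\item $\VAL$: does \eqref{eq:bpop} have a feasible point with $F<0$?
\item $\LOC$: is a given rational point a local optimizer of \eqref{eq:bpop}?
\end{itemize}
A subscript, as in $\VAL_1$, means that $n$ is fixed. The dimension $p$ is always part
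of the input.

Bilevel linear programming is NP-hard \cite{Jeroslow}, and so is verifying its local
optimizers \cite{VSJ}. Sugishita and Carvalho \cite{SC}, and independently Ketkov and
Prokopyev \cite{KP}, proved that bilevel linear programming is NP-complete for $n=1$.
For polynomial data and unbounded $n$, Bolte, Le, Pauwels and Vaiter \cite{BLPV} proved
$\Sigma_2^p$-hardness. For unbounded $n$, the $\EAR$-completeness of $\VAL$ is a direct
consequence of a theorem of Schaefer and \v{S}tefankovi\v{c} \cite{SS}, recalled as
Theorem~\ref{thm:SS}. We are not aware of a classification of $\VAL_n$ or $\LOC_n$ for
any fixed $n$.

\subsection{Reduction to one variable}

The reduction in \cite{SC} stores a truth assignment in the digits of $x$. For a real
sentence $\exists u\,\forall z\,\Phi$, polynomially many digits of $u$ are not enough,
since the set of valid $u$ can have doubly exponentially small diameter. We encode $u$
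in another way.

We write the sentence as a max--min problem, add a small linear term $\xi^Tu$, and form
its Fritz John system. This system has polynomial size. It has many spurious solutions,
but for generic $\xi$ \emph{the objective value of a solution determines its
$u$-component}. The upper level therefore only has to announce one number. The lower
level solves the system twice, and the second time it also tries to refute the
$u$-component. The upper level then compares the two residuals.

The tools in this argument are classical: John's multiplier rule \cite{John}, the
envelope identity, generic linear perturbations (see \cite{DIL}), and explicit generic
points obtained by repeated squaring \cite{Koiran}. Identifying a solution by one
generic number is the idea of a primitive element in elimination theory \cite{BPR}.
Here that idea is carried out by a bilevel problem of polynomial size, without forming
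an eliminant.

\subsection*{Contributions}

\begin{itemize}
\item $\VAL_1$ is $\EAR$-complete (Theorem~\ref{thm:main}). Thus the decision version
of every BPOP reduces in polynomial time to one in which the upper level sets a single
price and the lower level minimizes a quartic over a box.

\item $\LOC_n$ is $\AER$-complete for every $n\ge2$. This fails for $n=1$ unless
$\EAR=\AER$ (Theorem~\ref{thm:local}).

\item The radius of a rational local optimizer is at least $2^{-\tau d^{O(np)}}$, where
$d\ge2$ bounds the degrees and $\tau$ bounds the bit sizes of the data and the point.
The product $np$ is needed for $n\ge2$ and $p\ge4n+10$ (Theorem~\ref{thm:radius}).
In that range, an exact disjunctive description of $\mc F$ with bounded degree and
polynomial bit size can require $\Omega(np)$ variables, however many branches it has
(Corollary~\ref{cor:lift}).

\item Under the exponential time hypothesis, box-constrained quartic BPOPs cannot be
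solved in time $2^{o((n+p)^2)}$. This matches the known decision procedures
(Theorem~\ref{thm:eth}).
\end{itemize}
The membership results and the lower bound on the radius allow arbitrary polynomial
constraints. All our hard instances have the linear lower-level constraints studied in
\cite{NYZ}.

\subsection*{Notation}

We write $[k]=\{1,\ldots,k\}$ and $e=(1,\ldots,1)^T$. The norm $\|\cdot\|$ is
Euclidean. Polynomials are encoded as lists of monomials, with coefficients in binary
and exponents in unary. We put
\[
\eps_j\coloneqq2^{-2^j}\qquad(j=0,1,\ldots).
\]
These numbers have short definitions, since the only solution of
\begin{equation}\label{eq:chain}
2a_0=1,\qquad a_j=a_{j-1}^2\quad(j\in[K])
\end{equation}
is $a_j=\eps_j$.

Section~\ref{sc:pre} collects the tools. Section~\ref{sc:one} proves the reduction to
one upper-level variable, and Section~\ref{sc:local} treats local optimality.
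Section~\ref{sc:np} contains the bounds that depend on both $n$ and $p$.
Section~\ref{sc:con} ends with two open questions.

\section{Small constants and box-constrained BPOPs}\label{sc:pre}

\subsection{Results from real algebraic geometry}

We use the following two known theorems.

\begin{theorem}[\cite{SS}]\label{thm:SS}
It is $\EAR$-complete to decide, for a polynomial $G\in\Z[u,z]$ whose degree is bounded
by a suitable absolute constant, whether
\[
\exists u\in[0,1]^k\ \ \forall z\in[0,1]^l:\quad G(u,z)>0.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~14.16]{BPR}}]\label{thm:QE}
Let $T\subseteq\re^\ell$ be defined by a formula with one block of $k$ quantified
variables. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients
of bit size at most $\tau$. Then $T$ has a quantifier-free description by integer
polynomials of degree $d^{O(k)}$ and bit size $\tau d^{O(k\ell)}$.
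\end{theorem}

We also use Cauchy's bound. If a nonzero univariate integer polynomial has coefficients
of absolute value at most $H$, then its nonzero roots have modulus at least $1/(1+H)$.
The next lemma is a standard consequence; compare \cite{Koiran,BC,SS}.

\begin{lemma}\label{lem:small}
There is an absolute integer constant $c_0$ with the following property. Let
$T\subseteq\re^k$ be defined by a prenex formula of length $L\ge2$ with at most two
quantifier blocks, and let $K\ge L^{c_0}$ be an integer.
\begin{enumerate}
\item[(i)] If $T$ has empty interior, then $(\eps_K,\eps_{2K},\ldots,\eps_{kK})\notin T$.
\item[(ii)] If $k=1$, then each of the intervals $(0,\eps_K]$ and $[-\eps_K,0)$ is
either contained in $T$ or disjoint from $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=2^K$ and $H=2^{M/2}$. Apply Theorem~\ref{thm:QE} at most twice. If $c_0$ is large
enough, this describes $T$ by nonzero integer polynomials of degree less than $M$, with
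coefficients of absolute value at most $H$. Since $\eps_K=H^{-2}<1/(1+H)$, Cauchy's
bound gives (ii).

For (i), let $P$ be one of these polynomials. The univariate polynomial
$P(s,s^M,\ldots,s^{M^{k-1}})$ has the same nonzero coefficients as $P$. Hence it does
not vanish at $s=\eps_K$. As $\eps_K^{M^{i-1}}=\eps_{iK}$, no polynomial in the
description vanishes at $(\eps_K,\ldots,\eps_{kK})$. If this point belonged to $T$, it
would be an interior point.
\end{proof}

\subsection{Two constructions}

A \emph{box BPOP} is a problem
\begin{equation}\label{eq:box}
\min\Big\{F(x,y)\ \Big|\ x\in[0,1]^n,\ \ y\in\argmin_{z\in[0,1]^p}f(x,z)\Big\}
\end{equation}
with integer coefficients, $\deg F\le1$ and $\deg f\le4$.

We build these problems from quadratic equations. Any system of polynomial equations in
variables from $[0,1]$ can be made quadratic in polynomial time. One forms each monomial
by successive multiplications and names every partial product by a new variable. The new
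variables also lie in $[0,1]$.

\begin{lemma}\label{lem:box}
Let $q_1,\ldots,q_N$ be integer polynomials of degree at most two in
$(x,w)\in[0,1]^n\times[0,1]^m$, and let $\sigma\in\{-1,1\}^N$. One can construct in
polynomial time a box BPOP with $y=(w,s)$, $p=m+N+1$ and $F=2y_p-1$, such that:
\begin{enumerate}
\item[(i)] $S(x)$ projects bijectively onto $\argmin_{w\in[0,1]^m}\sum_iq_i(x,w)^2$;
\item[(ii)] on $\mc F$, the objective $F$ is a fixed positive multiple of
$\sum_i\sigma_iq_i^2$.
\end{enumerate}
If $n=1$ and $x$ occurs only in affine $q_i$, then one can take
$f(x,y)=f_0(y)+x\,c^Ty$.
\end{lemma}

\begin{proof}
Let $C\ge1$ be the least integer that bounds the $\ell_1$-norm of the coefficient vector
of every $q_i$. For $s\in[0,1]^{N+1}$, set
\[
f=\sum_{i=1}^Nq_i^2+\sum_{i=1}^N\big(C(2s_i-1)-q_i\big)^2
+\Big(N(2s_{N+1}-1)-\sum_{i=1}^N\sigma_i(2s_i-1)^2\Big)^2.
\]
Since $|q_i|\le C$ on the box, each $(x,w)$ has exactly one $s\in[0,1]^{N+1}$ that makes
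the last $N+1$ squares vanish. This proves (i). For that $s$, we have
$2s_{N+1}-1=\sum_i\sigma_iq_i^2/(NC^2)$, which proves (ii).

Under the last hypothesis, $x$ occurs in $f$ only inside squares of affine functions.
Deleting the terms that depend on $x$ alone gives the stated form and does not change
$S(x)$.
\end{proof}

We will twice use the case $\sigma=-e$. In that case, a feasible point $(x,y)$ has $F<0$
if and only if the equations $q_i(x,w)=0$ have no common solution $w\in[0,1]^m$.

The second construction turns a global question into a local one by homogenization, as
in \cite{MK}. The \emph{cone} over \eqref{eq:box} has upper-level variables $(r,x)$ and
the polynomial objectives
\[
\tilde F=rF(x/r,y/r),\qquad \tilde f=r^4f(x/r,y/r).
\]
Its upper-level constraints are $0\le r\le1$ and $0\le x\le re$. Its lower-level
constraints are $0\le y\le re$.

\begin{lemma}\label{lem:cone}
The feasible set of the cone is $\{r(1,x,y)\mid0\le r\le1,\ (x,y)\in\mc F\}$. The origin
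is a local optimizer of the cone if and only if $F\ge0$ on $\mc F$.
\end{lemma}

\begin{proof}
For $r>0$, the lower-level problem at $(r,rx)$ is a rescaling of the original one at
$x$, so its solution set is $rS(x)$. For $r=0$, the only feasible point is the origin.
The second claim follows from $\tilde F(r,rx,ry)=rF(x,y)$.
\end{proof}

\section{The reduction to one upper-level variable}\label{sc:one}

Fix a polynomial $G$ as in Theorem~\ref{thm:SS}, and put
\[
\varphi(u)\coloneqq\min_{z\in[0,1]^l}G(u,z),\qquad
\gamma\coloneqq\max_{u\in[0,1]^k}\varphi(u).
\]
The sentence in that theorem is true if and only if $\gamma>0$.

\subsection{The tilted Fritz John system}

For $\xi\in\re^k$ and $t\in\re$, consider the equations
\begin{align}
z^j_a(1-z^j_a)\,\partial_{z_a}G(u,z^j)&=0 &&(0\le j\le k,\ a\in[l]),\label{eq:fj1}\\
G(u,z^j)+\xi^Tu&=t &&(0\le j\le k),\label{eq:fj2}\\
u_i(1-u_i)\Big(\xi_i+\sum_{j=0}^k\mu_j\,\partial_{u_i}G(u,z^j)\Big)&=0
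&&(i\in[k]),\label{eq:fj3}\\
\mu_0+\cdots+\mu_k&=1.\label{eq:fj4}
\end{align}
The unknowns are $u\in[0,1]^k$, $z^0,\ldots,z^k\in[0,1]^l$ and $\mu\in[0,1]^{k+1}$. The
points $z^j$ are not required to minimize $G(u,\cdot)$. Let $\mc C(\xi,t)$ be the set of
$u$-components of the solutions.

\begin{lemma}\label{lem:fj}
If $u^*$ maximizes $\varphi(u)+\xi^Tu$ over $[0,1]^k$ and $t^*$ is the maximum value,
then $u^*\in\mc C(\xi,t^*)$.
\end{lemma}

\begin{proof}
Let $Z^*$ be the compact set of minimizers of $G(u^*,\cdot)$ on $[0,1]^l$. Any choice of
$z^j\in Z^*$ satisfies \eqref{eq:fj1} and \eqref{eq:fj2}. Let $I=\{i\mid0<u_i^*<1\}$.
Equation \eqref{eq:fj3} holds automatically for $i\notin I$, so we may assume that
$I\ne\emptyset$. Consider the compact set
\[
D=\{(\xi+\nabla_uG(u^*,z))_I\mid z\in Z^*\}\subseteq\re^I.
\]
Suppose $0\notin\operatorname{conv}D$. By separation, some vector $\delta$ supported on
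$I$ satisfies
\[
\min_{z\in Z^*}(\xi+\nabla_uG(u^*,z))^T\delta>0.
\]
By Danskin's formula, this minimum is the directional derivative of $\varphi(u)+\xi^Tu$
at $u^*$ along $\delta$. Since $\delta$ is a feasible direction, this contradicts
maximality. Thus $0\in\operatorname{conv}D$. Carath\'eodory's theorem gives points
$z^0,\ldots,z^k\in Z^*$, possibly repeated, and weights $\mu$ that satisfy
\eqref{eq:fj3} and \eqref{eq:fj4}.
\end{proof}

The next proposition is the main step. It covers all solutions of the system, including
spurious ones, and makes no regularity assumption on $G$.

\begin{prop}\label{prop:unique}
The set
\[
\Xi\coloneqq\{\xi\in\re^k\mid\mc C(\xi,t)\text{ has at least two elements for some }
t\in\re\}
\]
has empty interior.
\end{prop}

\begin{proof}
Suppose that the semialgebraic set $\Xi$ contains an open ball. By semialgebraic choice,
there are semialgebraic functions on this ball that assign to each $\xi$ a number
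$t(\xi)$ and two solutions of \eqref{eq:fj1}--\eqref{eq:fj4} with $u$-components
$u(\xi)\ne u'(\xi)$. All these functions are $C^1$ on some smaller open ball $O$; see
\cite[Chapters~6 and~7]{vdD} for both facts.

Fix $b\in[k]$, and let a dot denote $\partial/\partial\xi_b$. Differentiating
\eqref{eq:fj2} along the first solution gives
\begin{equation}\label{eq:env}
\dot t=u_b+\big(\xi+\nabla_uG(u,z^j)\big)^T\dot u+\nabla_zG(u,z^j)^T\dot z^j
\qquad(0\le j\le k).
\end{equation}
Each $z^j_a$ is a $C^1$ function from the open set $O$ to $[0,1]$. Its derivative is
therefore zero wherever its value is $0$ or $1$. At all other points, \eqref{eq:fj1}
gives $\partial_{z_a}G(u,z^j)=0$. So the last term of \eqref{eq:env} vanishes.

Multiply \eqref{eq:env} by $\mu_j$ and sum over $j$. By \eqref{eq:fj4},
\[
\dot t=u_b+\sum_{i=1}^k\Big(\xi_i+\sum_{j=0}^k\mu_j\,\partial_{u_i}G(u,z^j)\Big)\dot u_i.
\]
If $u_i\in\{0,1\}$, then $\dot u_i=0$. Otherwise the coefficient of $\dot u_i$ is zero
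by \eqref{eq:fj3}. Hence $\nabla t(\xi)=u(\xi)$ on $O$. The same computation for the
second solution gives $\nabla t(\xi)=u'(\xi)$. This contradicts $u(\xi)\ne u'(\xi)$.
\end{proof}

\begin{example}
The tilt cannot be omitted. Let $k=l=1$ and $G=1-2(1-u)z$, so that $\varphi(u)=2u-1$ and
$\gamma=1$. Taking $z^0=z^1=0$ shows that $\mc C(0,1)=[0,1]$. This set contains points
with $\varphi>0$ and points with $\varphi<0$. For $\xi>0$, the maximum value is $1+\xi$.
Since $G\le1$, equation \eqref{eq:fj2} gives $\mc C(\xi,1+\xi)=\{1\}$.
\end{example}

We now choose a tilt that has a short definition.

\begin{lemma}\label{lem:tilt}
From $G$ one can compute in polynomial time an integer $K$, polynomially bounded in the
size of $G$, with the following property. Let
$\bar\xi=(\eps_K,\eps_{2K},\ldots,\eps_{kK})$, and let $C$ be one plus the sum of the
absolute values of the coefficients of $G$. If $\gamma>0$, then there are $t^*\in[0,C]$
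and $u^*\in[0,1]^k$ such that
\[
\mc C(\bar\xi,t^*)=\{u^*\}\quad\text{and}\quad\varphi(u^*)>0.
\]
\end{lemma}

\begin{proof}
The interval $(-\infty,\gamma]$ is defined by a formula of polynomial length with two
quantifier blocks. Lemma~\ref{lem:small}(ii) gives a polynomially bounded $K_0$ such
that $\gamma>0$ implies $\gamma\ge\eps_{K_0}$. The set $\Xi$ is defined by an existential
formula of polynomial length. By Proposition~\ref{prop:unique} and
Lemma~\ref{lem:small}(i), there is a polynomially bounded $K\ge K_0+k$ with
$\bar\xi\notin\Xi$. Both integers are computed from $k$ and the lengths of these
formulas. For $u\in[0,1]^k$,
\[
0\le\bar\xi^Tu\le k\eps_K\le k\,\eps_{K_0}^{2^k}<\eps_{K_0}.
\]

Assume $\gamma>0$, and take $u^*,t^*$ as in Lemma~\ref{lem:fj} for $\xi=\bar\xi$. Then
$\gamma\le t^*\le C$, and
\[
\varphi(u^*)=t^*-\bar\xi^Tu^*>\gamma-\eps_{K_0}\ge0.
\]
The set $\mc C(\bar\xi,t^*)$ contains $u^*$. It has no other element, because
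$\bar\xi\notin\Xi$.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm:main}
The problems $\VAL$ and $\VAL_n$, for every $n\ge1$, are $\EAR$-complete. Hardness holds
for the instances
\begin{equation}\label{eq:price}
\left\{\begin{array}{cl}
\min\limits_{x\in[0,1],\,y\in\re^p} & 2y_p-1\\
\st & y\in\argmin\limits_{z\in[0,1]^p}\ \big(f_0(z)+x\,c^Tz\big),
\end{array}\right.
\end{equation}
where $c\in\Z^p$, the integer polynomial $f_0$ has degree at most four, and $y_p$ is
constant on each set $S(x)$.
\end{theorem}

\begin{proof}
Membership holds because $\VAL$ asks whether
\begin{equation}\label{eq:member}
\exists(x,y)\ \forall z:\quad(x,y)\in\mc U,\quad F(x,y)<0,\quad
\big[z\in Z(x)\Rightarrow f(x,y)\le f(x,z)\big].
\end{equation}
For hardness it suffices to treat $n=1$, since unused variables can be added. We reduce
from the problem of Theorem~\ref{thm:SS}. Take $K$, $\bar\xi$ and $C$ from
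Lemma~\ref{lem:tilt}. All variables below range over $[0,1]$.

\emph{The first system.} It consists of the following equations:
\begin{itemize}
\item the chain \eqref{eq:chain}, continued up to $a_{kK}$;
\item equations \eqref{eq:fj1}--\eqref{eq:fj4}, with $a_{iK}$ in place of $\xi_i$ and
$C\omega$ in place of $t$, where $\omega$ is a new variable;
\item the equation $\omega=x$.
\end{itemize}
Make these equations quadratic. Collect all variables other than $x$ in a vector $w$,
and write $u(w)$ for its $u$-component. Let $R_1(x,w)$ be the sum of the squared
residuals. Then
\begin{equation}\label{eq:R1}
\{u(w)\mid R_1(x,w)=0\}=\mc C(\bar\xi,Cx).
\end{equation}

\emph{The second system.} It is the equation $G(u,z)+C\zeta=0$, with fresh variables $z$
and $\zeta$. Make it quadratic with fresh auxiliary variables. Let $\eta$ collect all its
variables other than $u$, and let $R_2(u,\eta)$ be the sum of the squared residuals.
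Since $|G|\le C$ on the box, every $u\in[0,1]^k$ satisfies
\begin{equation}\label{eq:R2}
\min_\eta R_2(u,\eta)=0\quad\Longleftrightarrow\quad\varphi(u)\le0.
\end{equation}

\emph{Two value functions.} Let $w'$ be a second copy of $w$, and define
\[
v_1(x)\coloneqq\min_wR_1(x,w),\qquad
v_2(x)\coloneqq\min_{w',\,\eta}\big[R_1(x,w')+R_2(u(w'),\eta)\big].
\]
Both minima are attained, and $0\le v_1\le v_2$. We claim that
\begin{equation}\label{eq:claim}
\gamma>0\quad\Longleftrightarrow\quad v_1(x)<v_2(x)\ \text{ for some }x\in[0,1].
\end{equation}

If $\gamma\le0$, then \eqref{eq:R2} shows that $R_2$ can be made zero for every $w'$.
Hence $v_1=v_2$ on $[0,1]$.

If $\gamma>0$, take $t^*,u^*$ from Lemma~\ref{lem:tilt} and put $x^*=t^*/C$. By
\eqref{eq:R1}, $v_1(x^*)=0$. Suppose that $v_2(x^*)=0$ too, with minimizer $(w',\eta)$.
Then \eqref{eq:R1} gives $u(w')=u^*$, and \eqref{eq:R2} gives $\varphi(u^*)\le0$. This
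contradicts Lemma~\ref{lem:tilt}, and \eqref{eq:claim} follows.

\emph{The bilevel problem.} Apply Lemma~\ref{lem:box} to all the residuals, in the
variables $(w,w',\eta)$. Give the sign $+1$ to those in $R_1(x,w)$ and the sign $-1$ to
the others. The minimizations over $w$ and over $(w',\eta)$ are independent. So at every
feasible point, $F=2y_p-1$ is a fixed positive multiple of $v_1(x)-v_2(x)$. In
particular, $y_p$ is constant on $S(x)$. By \eqref{eq:claim}, a feasible point with
$F<0$ exists if and only if $\gamma>0$.

The variable $x$ occurs only in the two copies of the affine equation $\omega=x$. Hence
the problem has the form \eqref{eq:price}. Every step of the construction takes
polynomial time.
\end{proof}

The reduction also recovers a witness. At any feasible point with $F<0$, the vector
$u(w)$ satisfies $\varphi(u(w))>0$. Otherwise the choice $w'=w$ would give
$v_2(x)=v_1(x)$.

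Since $F$ is constant on $S(x)$, the hardness holds for the pessimistic formulation as
well. It is not caused by a lack of feasible extensions either, because constant maps
are feasible extensions for \eqref{eq:price}.

\section{Verifying local optimality}\label{sc:local}

The test in \cite[Section~3.2]{NYZ} accepts a feasible point if it minimizes $F$ on the
relevant branches $\mc K_J$ within some ball. When $f$ is convex in $y$, every local
optimizer passes this test. For nonconvex $f$ it may fail.

\begin{example}
Let $F=2y^2-x$, $f=y^4-2xy^2$ and $x,y\in[-1,1]$. Then $S(x)=\{0\}$ for $x\le0$ and
$S(x)=\{\pm\sqrt x\}$ for $x>0$. Thus $F=|x|$ on $\mc F$, and the origin is a strict
local optimizer. The points $(x,0)$ with $x>0$ satisfy the KKT conditions with zero
multipliers, so they lie in every branch. They have $F<0$, and the test fails at every
radius.
\end{example}

The following theorem gives the complexity of an exact test.

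\begin{theorem}\label{thm:local}
\begin{enumerate}
\item[(i)] The problems $\LOC$ and $\LOC_n$, for every $n\ge2$, are $\AER$-complete.
Hardness holds when $F$ and all constraints are affine, $\deg f\le4$, and the given point
is known to be feasible.
\item[(ii)] The problem $\LOC_1$ belongs to $\EAR\cap\AER$. Hence it is not $\AER$-hard
unless $\EAR=\AER$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The cone over \eqref{eq:price} has two upper-level variables. So hardness follows
from Theorem~\ref{thm:main} and Lemma~\ref{lem:cone}.

For membership, let $(\hat x,\hat y)$ be the given point and put
$\hat F=F(\hat x,\hat y)$. Feasibility of this point is a universal sentence. Conjoining
it with an $\exists\forall$ or a $\forall\exists$ sentence preserves the type of that
sentence. We may therefore assume feasibility in both parts of the proof.

Let $T$ be the set of $r\in\re$ for which some $(x,y)\in\mc F$ satisfies
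\[
F(x,y)<\hat F,\qquad\|x-\hat x\|^2\le r,\qquad\|y-\hat y\|^2\le r.
\]
This set has an $\exists\forall$ definition of polynomial length. If $(\hat x,\hat y)$
is not a local optimizer, then $T$ contains every $r>0$. If it is one, then $T$ omits
all small $r>0$. Lemma~\ref{lem:small}(ii) gives a polynomially bounded $K$ such that
\begin{equation}\label{eq:loc}
(\hat x,\hat y)\text{ is a local optimizer}\quad\Longleftrightarrow\quad\eps_K\notin T.
\end{equation}
Using \eqref{eq:chain}, we can write $\eps_K\in T$ as an $\exists\forall$ sentence of
polynomial length. Hence $\LOC\in\AER$.

(ii) It remains to show that $\LOC_1\in\EAR$. Keep the same $K$, and define
\begin{align*}
Y(x)&\coloneqq\{y\mid(x,y)\in\mc U,\ F(x,y)<\hat F,\ \|y-\hat y\|^2\le\eps_K\},\\
B&\coloneqq\{s\in\re\mid Y(\hat x+s)\cap S(\hat x+s)\ne\emptyset\}.
\end{align*}
By \eqref{eq:chain}, the set $B$ has an $\exists\forall$ definition of polynomial length.
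Choose a polynomially bounded $K'\ge K$ for which Lemma~\ref{lem:small}(ii) applies to
$B$.

If $(\hat x,\hat y)$ is a local optimizer, then \eqref{eq:loc} shows that $B$ contains
none of $0,\pm\eps_{K'}$. If it is not, then $0$ lies in the closure of $B$. In that case
$B$ contains $0$, or it meets one of $(0,\eps_{K'}]$ and $[-\eps_{K'},0)$ and so contains
that interval. Thus local optimality is equivalent to $Y(x)\cap S(x)=\emptyset$ at the
three points $x=\hat x$ and $x=\hat x\pm\eps_{K'}$.

For a fixed $x$, we claim that $Y(x)\cap S(x)=\emptyset$ if and only if
\begin{equation}\label{eq:swap}
\exists z\ \forall y:\quad y\in Y(x)\ \Rightarrow\
\big[z\in Z(x)\text{ and }f(x,z)<f(x,y)\big].
\end{equation}
Clearly \eqref{eq:swap} implies that the intersection is empty. Conversely, suppose that
it is empty. We may assume $Y(x)\ne\emptyset$. If $S(x)\ne\emptyset$, take any
$z\in S(x)$. If $S(x)=\emptyset$, minimize $f(x,\cdot)$ over the closure of $Y(x)$, which
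is a compact subset of $Z(x)$. The minimizer is not globally optimal, so some $z\in Z(x)$
has a smaller value. This proves the claim.

The conjunction of the three sentences \eqref{eq:swap}, together with an existentially
quantified chain \eqref{eq:chain}, is an $\exists\forall$ sentence of polynomial length.
Finally, if $\LOC_1$ were $\AER$-hard, then $\AER\subseteq\EAR$. Taking complements would
give equality.
\end{proof}

These theorems limit what a disjunctive decomposition can achieve. A \emph{succinct
disjunctive test} for a property is a polynomial-time algorithm of the following kind.
It receives an instance and a bit string $J$ of a prescribed polynomial length. It
returns a single-level polynomial optimization problem $(Q_J)$ with rational data. The
instance must have the property exactly when some $(Q_J)$ has a feasible point of
negative value. Extra variables and exponentially many branches are allowed. For convex
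lower levels with constraints $Ay\ge b(x)$, the PLME decomposition is such a test for
$\VAL$.

\begin{cor}
Suppose there is a succinct disjunctive test for negativity of the optimal value of
\eqref{eq:price}, or for failure of local optimality on the instances of
Theorem~\ref{thm:local}(i) with $n=2$. Then $\ER=\AR=\EAR$.
\end{cor}

\begin{proof}
One guesses $J$ and a real point, and checks in polynomial time on a real RAM that the
point is feasible for $(Q_J)$ and has negative value. Every problem with such a
verification algorithm is in $\ER$ \cite{EHM}. By Theorems~\ref{thm:main}
and~\ref{thm:local}, it follows that $\AR\subseteq\EAR\subseteq\ER$. Taking complements
gives $\ER\subseteq\AR$.
\end{proof}

\section{The dependence on both dimensions}\label{sc:np}

The system \eqref{eq:fj1}--\eqref{eq:fj4} uses $k+1$ copies of the inner vector, so its
number of unknowns is about the product of the two dimensions. This section shows that
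such a product is inherent in nonconvex BPOPs.

In the lower-bound examples, one block of lower-level variables checks whichever
upper-level coordinate it selects. Reusing a formula through a universal quantifier in
this way goes back to Fischer and Rabin \cite{FR}; see also Davenport and Heintz
\cite{DH}.

\subsection{The radius of local optimality}

For $(\hat x,\hat y)\in\mc F$, let
\[
\rho^*\coloneqq\inf\{\|(x,y)-(\hat x,\hat y)\|\mid(x,y)\in\mc F,\
F(x,y)<F(\hat x,\hat y)\},
\]
with $\inf\emptyset=+\infty$. The point is a local optimizer exactly when $\rho^*>0$.

\begin{theorem}\label{thm:radius}
\begin{enumerate}
\item[(i)] Let the polynomials in \eqref{eq:bpop} have integer coefficients and degree at
most $d\ge2$. Let $(\hat x,\hat y)$ be a rational local optimizer, written with a common
denominator. Suppose the coefficients, the numerators and the denominator have bit size
at most $\tau$. Then, for an absolute constant $c_1$,
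\[
\rho^*\ge2^{-\tau d^{c_1np}}.
\]
\item[(ii)] For all $n\ge2$ and $p\ge4n+10$, there is a BPOP of degree at most four, with
linear lower-level constraints and integer coefficients of bit size $O(\log p)$, whose
origin is feasible and satisfies
\[
0<\rho^*\le\sqrt{n+p}\;2^{-2^{np/8}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Eliminating the two blocks of \eqref{eq:member} directly would give the exponent
$(n+p)p$. We eliminate $y$ and $z$ separately instead. Put $\hat F=F(\hat x,\hat y)$ and
\begin{align*}
E_1&=\{(x,t)\mid\exists z\in Z(x):\ f(x,z)<t\},\\
E_2&=\left\{(x,t,r)\ \middle|\ \exists y:\ \begin{array}{l}
(x,y)\in\mc U,\ \ f(x,y)=t,\ \ F(x,y)<\hat F,\\
\|(x,y)-(\hat x,\hat y)\|^2=r\end{array}\right\}.
\end{align*}
Each formula has $p$ quantified variables and at most $n+2$ free variables. After
clearing denominators, its coefficients have bit size $O(d\tau+(n+p)\log d)$. By
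Theorem~\ref{thm:QE}, both sets have quantifier-free descriptions of degree $d^{O(p)}$
and bit size $\tau d^{O(np)}$.

The set of squared distances to better feasible points is
\[
T=\{r\mid\exists(x,t):\ (x,t,r)\in E_2,\ (x,t)\notin E_1\}.
\]
Here $n+1$ variables are quantified and one is free. By Theorem~\ref{thm:QE} again, $T$
is described by univariate polynomials of bit size
\[
\tau d^{O(np)}\big(d^{O(p)}\big)^{O(n)}=\tau d^{O(np)}.
\]
If $\rho^*<\infty$, then $(\rho^*)^2=\inf T$ is a positive boundary point of $T$. It is
therefore a root of a nonzero polynomial in this description. Cauchy's bound proves (i).

(ii) Put $k=n-1$ and $q=\lfloor(p-2n-4)/2\rfloor$. Then $k\ge n/2$ and $q\ge p/4$. For
$x\in[0,1]^k$, consider the following equations in the unknowns
$\alpha_1,\ldots,\alpha_k,s_0,\ldots,s_q,\zeta\in[0,1]$:
\begin{gather*}
\alpha_i(1-\alpha_i)=0\quad(i\in[k]),\qquad e^T\alpha=1,\qquad
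2s_0=\alpha_1+2\sum_{i=2}^k\alpha_ix_{i-1},\\
s_j=s_{j-1}^2\quad(j\in[q]),\qquad s_q=\alpha^Tx+\zeta.
\end{gather*}
The vector $\alpha$ must be a coordinate vector. So, with the convention $x_0=1/2$, the
system has no solution exactly when
\begin{equation}\label{eq:tower}
x_i>x_{i-1}^{2^q}\quad\text{for all }i\in[k].
\end{equation}
On the subset of $[0,1]^k$ defined by \eqref{eq:tower}, the coordinate $x_k$ takes
exactly the values in $(\eps_{kq},1]$.

There are $k+q+2$ unknowns and $k+q+3$ equations. Lemma~\ref{lem:box} with $\sigma=-e$
gives a box BPOP with $2k+2q+6\in\{p-1,p\}$ lower-level variables. Add an unused one if
needed. The coefficients are polynomially bounded in $p$. A feasible point has $F<0$ if
and only if \eqref{eq:tower} holds.

Form the cone over this problem, which has $k+1=n$ upper-level variables. Add the
upper-level constraint $x_k\le r^2$. At a point $r(1,x',y')$ with $r>0$, this constraint
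reads $x_k'\le r$. By Lemma~\ref{lem:cone}, a feasible point with negative objective and
first coordinate $r\in[0,1]$ exists if and only if $r>\eps_{kq}$. Any such point has norm
between $r$ and $r\sqrt{n+p}$. Hence, at the origin,
\[
\eps_{kq}\le\rho^*\le\sqrt{n+p}\;\eps_{kq}.
\]
Since $kq\ge np/8$, this proves (ii).
\end{proof}

Starting from $\rho=0.1$, halving can therefore take $2^{\Omega(np)}$ steps to get below
$\rho^*$. The update $\rho\leftarrow\rho^2$ always does so within
$O(np\log d+\log\tau)$ steps.

When $f$ is convex in $y$ and $g=Ay-b(x)$, PLMEs describe $\mc F$ as a finite union of
sets in $n+p$ variables \cite{NYZ}. For nonconvex $f$, a description of comparable size
need not exist. This statement requires no complexity assumption.

\begin{cor}\label{cor:lift}
Let $\mc F$ be the feasible set constructed in Theorem~\ref{thm:radius}(ii). Suppose
$\mc F$ is a coordinate projection of a finite union of subsets of $\re^N$. Suppose these
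subsets are defined by polynomial equations and inequalities of degree at most $D\ge2$,
with integer coefficients of bit size at most $B\ge2$. Then
\[
N\log D+\log B=\Omega(np).
\]
\end{cor}

\begin{proof}
The set of squared norms of feasible points with negative objective has a definition with
one block of $N$ quantified variables. Its infimum $(\rho^*)^2$ is positive. By
Theorem~\ref{thm:QE} and Cauchy's bound, $\rho^*\ge2^{-BD^{O(N)}}$. Comparing this with
Theorem~\ref{thm:radius}(ii) gives
\[
BD^{O(N)}\ge2^{np/8}-\tfrac12\log_2(n+p)\ge2^{np/8-1}.
\]
Taking logarithms finishes the proof.
\end{proof}

\subsection{Running time}

By the sparsification lemma \cite{IPZ}, the exponential time hypothesis (ETH) implies
that 3-SAT with $N$ variables and $M$ clauses cannot be decided in time $2^{o(N+M)}$.

For upper bounds, we use the following known estimates \cite{Renegar,BPR}. Consider
sentences with a bounded number of polynomials of bounded degree and bit size $\tau$.
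With one block of $k$ variables, they can be decided in time $2^{O(k)}\tau^{O(1)}$. With
two blocks of $k$ and $l$ variables, the time is $2^{O(kl)}\tau^{O(1)}$. In particular,
single-level quartic problems on a box have an exponent that is linear in the number of
variables.

\begin{theorem}\label{thm:eth}
For box BPOPs of input length $L$, the problem $\VAL$ can be decided in time
$2^{O((n+p)^2)}L^{O(1)}$. Under ETH, it cannot be decided in time
$2^{o((n+p)^2)}L^{O(1)}$. The same lower bound holds for $\LOC$ on the cones over box
BPOPs.
\end{theorem}

\begin{proof}
A condition $w\in[0,1]^m$ is equivalent to the existence of $s\in\re^m$ with
$\sum_i(w_i(1-w_i)-s_i^2)^2=0$. Use this in each block of \eqref{eq:member}. The result
has four polynomials of degree at most four, and blocks of sizes $2(n+p)$ and $2p$. This
gives the upper bound.

For the lower bound, take a 3-CNF formula and put $q=\lceil\sqrt{N+M}\,\rceil$. After
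adding unused variables and repeating clauses, index both the variables and the clauses
by $[q]^2$. We may assume that every clause has exactly three literals. Let literal
$\nu\in[3]$ of clause $(a,b)$ have variable $(i_\nu(a,b),j_\nu(a,b))$ and sign
$\sigma_\nu(a,b)\in\{-1,1\}$.

As in \cite{SC}, we read bits from a real number by iterating a folding map. Let
$\psi(s)=4s(1-s)$, and let $\psi^{(j)}$ be its $j$-th iterate. For $x\in[0,1]^q$, put
\[
\theta_{ij}(x)=2\psi^{(j-1)}(x_i)-1\qquad(i,j\in[q]).
\]
The map $\psi$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By taking
successive preimages, we see that every matrix in $\{-1,1\}^{q\times q}$ is the sign
pattern of $\theta(x)$ for some $x$.

Introduce $\alpha,\beta\in[0,1]^q$ with the equations
\[
\alpha_a(1-\alpha_a)=\beta_a(1-\beta_a)=0\quad(a\in[q]),\qquad e^T\alpha=e^T\beta=1.
\]
These vectors select one clause. For each $\nu\in[3]$, introduce separate unknowns
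$\pi,\kappa,s\in[0,1]^q$ and $\omega,\chi,\zeta\in[0,1]$, with the equations
\begin{gather*}
\pi_i=\sum_{(a,b):\,i_\nu(a,b)=i}\alpha_a\beta_b,\qquad
\kappa_j=\sum_{(a,b):\,j_\nu(a,b)=j}\alpha_a\beta_b\qquad(i,j\in[q]),\\
s_1=\pi^Tx,\qquad s_{j+1}=4s_j(1-s_j)\quad(j<q),\qquad\chi=\kappa^Ts,\\
2\omega-1=\sum_{a,b}\sigma_\nu(a,b)\alpha_a\beta_b,\qquad
(2\omega-1)(2\chi-1)+\zeta=0.
\end{gather*}
If literal $\nu$ of the selected clause has variable $(i,j)$ and sign $\sigma$, these
equations are solvable exactly when $\sigma\theta_{ij}(x)\le0$. So the whole system has
no solution if and only if every clause has a literal with $\sigma\theta_{ij}(x)>0$. This
happens for some $x$ if and only if the formula is satisfiable.

The system has $O(q)$ unknowns and $O(q)$ equations of degree at most two.
Lemma~\ref{lem:box}, with all signs equal to $-1$, gives a box BPOP with $n=q$, $p=O(q)$
and $L=q^{O(1)}$. Its optimal value is negative exactly when the formula is satisfiable.
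Since $(n+p)^2=O(N+M)$, the lower bound follows. Lemma~\ref{lem:cone} transfers it to
$\LOC$.
\end{proof}

\section{Conclusions}\label{sc:con}

For nonconvex lower levels of arbitrary dimension, one upper-level variable already gives
the full complexity of the decision problem for BPOPs. Two give the full complexity of
verifying local optimality. The reason is that, after a generic tilt, a Fritz John value
determines the corresponding decision. When $n\ge2$ and $p\ge4n+10$, the product $np$
governs the smallest radius of local optimality. It also bounds from below the size of
exact disjunctive descriptions.

Two questions remain open. The first is whether the last real variable can be replaced by
polynomially many bits, in the sense that $\EAR=\mathrm{NP}^{\ER}$. The second is whether
one outer variable suffices for zero-sum problems, that is, whether deciding
$\max_{x\in[0,1]}\min_{y\in[0,1]^p}f(x,y)>0$ is $\EAR$-hard. Our reduction compares two
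value functions and does not settle this case.

\end{document}
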